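\documentclass[12pt]{article}

\usepackage{fullpage,parskip}
\usepackage{amsthm,amsmath,amssymb,mathtools,bm}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\C}{\mathbb{C}}
\newcommand{\bzero}{\mathbf{0}}
\newcommand{\bone}{\mathbf{1}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bl}{\bm{\ell}}
\newcommand{\btheta}{\bm{\theta}}
\newcommand{\bpsi}{\bm{\psi}}
\newcommand{\bxi}{\bm{\xi}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\size}{\mathsf{size}}
\newcommand{\out}{\mathsf{out}}
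\newcommand{\poly}{\mathrm{poly}}
\newcommand{\polylog}{\mathrm{polylog}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dfn}{\coloneqq}
\DeclarePairedDelimiter{\abs}{\lvert}{\rvert}
\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}
\newcommand{\fnorm}[1]{\norm{#1}_{\mathrm{F}}}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\DeclareMathOperator*{\E}{\mathbb{E}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem*{theorem*}{Theorem}
\newtheorem{definition}{Definition}

\title{How to turn a sketch back into a model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Once training data has been deleted, how expensive is it to run the resulting model?
Gunn's data deletion scheme predicts any stable measurement to error $\eps$, but it evaluates $\tilde O(1/\eps^2)$ stored models for every prediction.

We reduce this cost exponentially.
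For any number of deletions, we show how to collapse a sketch into a \emph{single} model whose parameters are polynomials of degree $O(\log(1/\eps))$.
The precomputation overhead is $\poly(1/\eps)$, with an exponent that tends to $2$ as the stability radius grows.
For a constant number of deletions, a second scheme keeps Gunn's error bound and $\tilde O(1/\eps^2)$ precomputation overhead, and has only $\polylog(1/\eps)$ overhead in everything that follows.

The logarithm cannot be removed.
For a constant number $d$ of deletions from $n$ examples, we determine the tradeoff between storage and the size of the released model, including the leading constant.
It is a staircase with steps at storage overhead $n, n^2, \dots, n^d$.
In particular, releasing an ordinary model essentially requires storing a re-trained model for every possible deletion set.
\end{abstract}

\newpage
{\small\tableofcontents}

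\section{Introduction} \label{section:intro}

A data deletion scheme predicts how a model would have behaved had some of its training examples been left out.
Gunn \cite{Gun26} recently gave such a scheme for arbitrary arithmetic circuits.
It reaches any error $\eps$ under a single assumption, called \emph{stability}, and it does not need to know in advance which measurements will be made.
The price is a factor of $\tilde O(1/\eps^2)$ in training, in storage, and in inference.

Of these costs, the last is the one that recurs.
Suppose that we want to audit the influence of one author on a language model, using a million prompts.
We would like to delete the author's work once, obtain a model, and run it a million times.
The scheme of \cite{Gun26} produces no such model: Every prompt is pushed through the entire sketch.
There is a reason for this.
Stability constrains only the composition of training and measurement, so, as Gunn points out, even a good approximation to the re-trained parameters may be useless.

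In this work we ask how small an object can stand in for the re-trained model.
We allow its parameters to lie in any finite-dimensional commutative algebra, and we call the dimension of this algebra the \emph{width}.
An ordinary model has width $1$, an ensemble of $q$ models has width $q$, and Gunn's sketch has width $\tilde\Theta(1/\eps^2)$.

We find that \textbf{the right width is $\Theta(\log(1/\eps))$}.
Suppose that we delete $d$ out of $n$ examples, and that stability holds at radius $c\sqrt d$ for a constant $c>1$; in \cite{Gun26}, $c=4$.
We prove the following.
\begin{itemize}
    \item \emph{One model suffices} (Theorem~\ref{theorem:single}).
    For every $d$, a sketch can be collapsed into a single model over $\C[t]/(t^{s+1})$ with $s=O(\log(1/\eps))$.
    Each measurement is then one forward pass over this ring.
    The precomputation overhead is $\poly(1/\eps)$ for every $c>1$, independently of $n$ and $d$, and it is $\eps^{-2-O(1/\sqrt c)}$ for large $c$.
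    \item \emph{The sketch need not be read} (Theorem~\ref{theorem:local}).
    For constant $d$, which is the setting of the headline theorem of \cite{Gun26}, the total prediction overhead drops from $\tilde O(1/\eps^2)$ to $\polylog(1/\eps)$.
    The error bound is unchanged, and so are precomputation and storage up to $\polylog(1/\eps)$ factors.
    \item \emph{The width is optimal} (Theorem~\ref{theorem:tradeoff}).
    For constant $d$ and any fixed $\eta>0$, width $(1+\eta)\log_c(1/\eps)$ is possible with $\poly(1/\eps)$ storage overhead, whereas width $(1-\eta)\log_c(1/\eps)$ requires overhead $\tilde\Omega(n)$.
    We locate the corresponding threshold for each of $n^2,\dots,n^d$.
\end{itemize}

\subsection{Technical overview} \label{subsection:overview}

\paragraph{The setting.}
A learning algorithm $\calA$ maps a vector of downweights $\bw\in\C^n$ to $p$ model parameters.
Ordinary training is $\calA(\bzero)$, and training without the examples in $D\subseteq[n]$ is $\calA(\bone_D)$.
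A measurement $\phi$ maps parameters to a number, and the goal is to predict $f(\bone_D)$ for $f=\phi\circ\calA$.
In this overview, \emph{stable at radius $B$} means that the $r$th Taylor coefficient of $f$ has Frobenius norm at most $B^{-r}$ for every $r\ge1$.

\begin{theorem*}[Special case of Theorem~\ref{theorem:single}]
    For every sufficiently large constant $c$, there is a scheme with precomputation and storage overhead $\tilde O(\eps^{-2-O(1/\sqrt c)})$ which, given $D$, releases one model with parameters in $\C[t]/(t^{s+1})$ for $s=O(\log(1/\eps))$.
    For any $\phi$ such that $\phi\circ\calA$ is stable at radius $c\sqrt{\abs D}$, evaluating $\phi$ on this model and adding up the coefficients of the result predicts $(\phi\circ\calA)(\bone_D)$ with root-mean-square error at most $\eps$.
\end{theorem*}

\paragraph{Why averaging fails.}
Gunn's sketch consists of the Taylor expansions of $\calA$ along $k\approx1/\eps^2$ random directions.
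If $f$ is linear, we can take the linear combination of these directions that best approximates $\bone_D$, and release the first-order expansion of $\calA$ along it.
At higher orders, the expansion along a combination of directions involves mixed derivatives.
Storing all of them up to order $s$ takes about $k^s$ models.

\paragraph{A curve through the deletion set.}
We use many sets of random directions instead, of sizes growing roughly like $\tau^{2\ell}$ for $\ell=1,\dots,s$, where $1<\tau<c$.
Level $\ell$ reconstructs $\bone_D$ up to a noise vector $\bu_\ell$ whose coordinates have size about $\tau^{-\ell}$.
We combine the reconstructions into a curve
\[
    \bx(t)=t\,\bone_D+(1-t)\sum_{\ell=1}^s t^\ell\,\bu_\ell,
\]
and we release $\calA(\bx(t))$ modulo $t^{s+1}$.
This curve starts at $\bzero$ and passes \emph{exactly} through $\bone_D$ at $t=1$.
The noise stays under control on the circle $\abs t=\tau$, so the Taylor series of $f(\bx(t))$ converges at $t=1$ at rate $\tau^{-s}$.

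Since level $\ell$ enters with a factor $t^\ell$, we only need those mixed derivatives of $\calA$ whose levels sum to at most $s$.
There are about $\tau^{2s}\approx1/\eps^2$ of them.
The main work is to handle all degrees up to $s$ at once while losing only a small exponential in $s$.

\paragraph{Reading only part of the sketch.}
Forming this model takes one pass over the sketch.
To avoid that pass when $d$ is constant, we hash the examples into trees and use the nodes as directions.
A deleted example then touches one direction per level.
Sparse directions interact badly with the Frobenius norm in high degrees, so we use more trees for higher degrees and pay for them by making the trees shallower.

\paragraph{The lower bound.}
A model of width $q$ sits over at most $q$ ordinary parameter vectors, which we call its base points.
Using a random measurement, we make a base point useless unless it equals $\calA(\bx)$ exactly for a short vector $\bx$.
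If all such $\bx$ nearly vanish on $D$, then the model cannot see the function $(\inner{\bone_D}{\bw}/d)^q$, which forces an error of about $c^{-q}$.
On the other hand, a short vector has few large coordinates, so avoiding this for every $D$ requires knowing $\calA$ at many linearly independent points.

\subsection{Related work} \label{subsection:related-work}

\paragraph{Sketching stable circuits.}
The problem, the stability assumption, and the use of complex directions are due to \cite{Gun26}, as is the idea of evaluating $\phi$ on the Taylor data of $\calA$.
To our knowledge, the $\tilde O(1/\eps^2)$ inference overhead there was the best known when $\phi$ is not available during precomputation.

When the measurements \emph{are} available, one can backpropagate through training \cite{IE25}; Chen et al.\ \cite{CGT26} share this cost among many measurements, for first-order predictions.
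Liaw, Mehta, Velegkas, and Zhou \cite{LMVZ26} combine backpropagation with Gunn's sketch to estimate all leave-one-out values of a fixed stable function using $O(\sqrt{\log(1/\eps)}/\eps)$ oracle calls, and they prove a matching lower bound.
These methods run the whole of $f$, which in our setting would mean revisiting training for each new measurement.

\paragraph{Sparse grids and hashing.}
Keeping only those combinations of resolutions whose levels have a small sum is Smolyak's idea \cite{Smo63}.
It underlies multi-index Monte Carlo \cite{HNT16} and has been developed for general multilinear problems in \cite{NTW18}.
The coefficients in Algorithm~\ref{algorithm:local} are those of the combination technique \cite{GSZ92,WW95}, and its directions form a nested version of CountSketch \cite{CCF04}.
Packing many terms into one computation with a formal variable is familiar from border rank \cite{Bin80}.
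Our contribution is to make these ideas work through an unknown nonlinear measurement, at degrees growing with $1/\eps$, and with optimal width.

\paragraph{Memory for unlearning.}
Memory lower bounds for unlearning appear in \cite{GKK23,CGR25,RSS26}.
They concern schemes that must reproduce a re-trained hypothesis or its distribution.
Our lower bound holds in a setting where a small sketch already determines every measurement accurately, so the obstacle lies in the form of the output.
The hard instance develops the remark in \cite[Section 1.1]{Gun26} that $\phi$ may undo an unstable computation performed by $\calA$.
Our schemes provide accuracy and make no claim to privacy: The constant term of the released model is the original model.

\section{Preliminaries} \label{section:preliminaries}

\subsection{Notation} \label{subsection:notation}

We write $\inner{\bu}{\bv}\dfn\bu^\dagger\bv$, and $\norm{\bu}$ is the 2-norm.
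A standard complex Gaussian has density $e^{-\abs z^2}/\pi$, and Gaussian vectors and matrices have independent entries of this kind.
Throughout, $\eps,\delta\in(0,1/2]$, and $\tilde O$, $\tilde\Omega$, $\tilde\Theta$ hide $\polylog(1/\eps)$ factors.

\paragraph{Polynomials.}
For a polynomial $f=\sum_\beta a_\beta\bw^\beta$, let $f_r$ be its homogeneous part of degree $r$ and let $f_{\le s}\dfn f_0+\dots+f_s$.
We write $\fnorm{f_r}$ for the Frobenius norm of the symmetric coefficient tensor of $f_r$.
This norm is unitarily invariant, and $\abs{f_r(\bx)}\le\fnorm{f_r}\norm{\bx}^r$.
For $B>0$, define
\begin{equation} \label{equation:norm}
    \norm f_B^2\dfn\sum_{r\ge0}B^{2r}\fnorm{f_r}^2=\sum_\beta\abs{a_\beta}^2\,B^{2\abs\beta}\,\frac{\beta!}{\abs\beta!}.
\end{equation}
This is a rescaling of the Drury--Arveson norm \cite{Arv98}.
For $F\in\C[t]$, let $\Sigma_s[F]$ be the sum of the coefficients of $1,t,\dots,t^s$ in $F$.

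\paragraph{Computation.}
As in \cite{Gun26}, arithmetic is exact and has unit cost, and memory is random access.
Drawing a Gaussian or a uniform phase also has unit cost.

\subsection{Arithmetic circuits and stability} \label{subsection:circuits}

A \emph{learning algorithm} $\calA$ is an arithmetic circuit over $\C$ with $n$ inputs and $p$ outputs, and a \emph{measurement} $\phi$ is one with $p$ inputs and one output.
The size of a circuit is the largest of its numbers of inputs, outputs, and edges.
By an \emph{algebra} we always mean a finite-dimensional commutative $\C$-algebra with identity.
Circuits can be evaluated over any algebra, and evaluation commutes with algebra homomorphisms.
Evaluation over $\C[t]/(t^{s+1})$ has overhead $O(s\log s)$.

\begin{definition}[\cite{Gun26}]
    A polynomial $f$ is \emph{$\alpha$-stable} if $\fnorm{f_r}\le\alpha(B)/B^r$ for all $B>0$ and $r\ge1$.
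\end{definition}

Every $f$ is $\alpha$-stable for $\alpha(B)=\norm{f-a}_B$, where $a$ is any constant.
If $f$ is $\alpha$-stable, $\abs D\le d$, and $c>1$, then summing a geometric series gives
\begin{equation} \label{equation:truncation}
    \abs{f(\bone_D)-f_{\le s}(\bone_D)}\le\frac{c^{-s}}{c-1}\,\alpha(c\sqrt d).
\end{equation}

\section{The toolkit} \label{section:toolkit}

Our schemes use only Section~\ref{subsection:recentering}.
Sections~\ref{subsection:multipliers} and~\ref{subsection:base-points} are needed for the lower bound.

\subsection{Stability away from the origin} \label{subsection:recentering}

In both of our schemes, the noise is orthogonal to $\bone_D$.
The next lemma controls $f$ in such directions.

\begin{lemma} \label{lemma:recenter}
    Let $\Pi$ be an orthogonal projection with $\Pi\bx=\bzero$, let $b>0$, and let $B_0\dfn\sqrt{\norm\bx^2+b^2}$.
    Then, as polynomials in $\bw$,
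    \[
        \norm{f_r(\bx+\Pi\bw)}_b\le B_0^r\,\fnorm{f_r}.
    \]
    If $f$ is $\alpha$-stable and $B>B_0$, then $\norm{f(\bx+\Pi\bw)-f(\bzero)}_b\le\frac{B_0}{B-B_0}\,\alpha(B)$.
\end{lemma}
\begin{proof}
    By unitary invariance, assume that $\Pi$ is a coordinate projection.
    If $\bx=\bzero$, the substitution only removes monomials.
    Otherwise we may also assume that $\bx=\norm\bx\be_1$.
    Consider a monomial $w_1^{r-m}\bw^\beta$ with $\beta_1=0$ and $\abs\beta=m$.
    Its squared Frobenius norm is $(r-m)!\,\beta!/r!$.
    It is sent either to zero or to $\norm\bx^{r-m}\bw^\beta$, whose squared $b$-norm is $\norm\bx^{2(r-m)}b^{2m}\beta!/m!$.
    The ratio is $\binom rm\norm\bx^{2(r-m)}b^{2m}\le B_0^{2r}$.
    Distinct monomials of degree $r$ have orthogonal images, which proves the first claim.
    The second follows by summing over $r\ge1$.
\end{proof}

If $\bg$ is a Gaussian vector, then the monomials $\bg^\beta$ are orthogonal and $\E\abs{\bg^\beta}^2=\beta!$.
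So for every polynomial $P$ and every $\sigma\ge0$,
\begin{equation} \label{equation:gaussian}
    \E\abs{P(\sigma\bg)}^2=\sum_{m\ge0}m!\,\sigma^{2m}\fnorm{P_m}^2.
\end{equation}

\subsection{Multipliers} \label{subsection:multipliers}

Fix $B>0$.
We call a polynomial $g$ a \emph{$\mu$-multiplier} if $\norm{gf}_B\le\mu\norm f_B$ for all polynomials $f$.
The following facts are standard in the theory of the Drury--Arveson space; the polynomial in (b) is a truncated coordinate of an automorphism of the ball.
We include the short proof.

\begin{lemma} \label{lemma:multiplier}
    (a) A homogeneous polynomial $g$ is a $\norm g_B$-multiplier.

    (b) Let $0\le j<d<B^2$ and $\mu>\sqrt{(B^2-j)/(d-j)}$.
    There is a univariate polynomial $P$ such that, for all sets $E\subseteq D$ with $\abs E=j$ and $\abs D=d$,
    \[
        g_E(\bw)\dfn\inner{\bone_{D\setminus E}}{\bw}\cdot P(\inner{\bone_E}{\bw})
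    \]
    is a $\mu$-multiplier and $g_E(\bone_D)=1$.
\end{lemma}
\begin{proof}
    Give a finite sum of tensors $\bT=\sum_r\bT_r$, where $\bT_r$ has order $r$, the squared norm $\sum_rB^{2r}\fnorm{\bT_r}^2$.
    Symmetrization is an orthogonal projection, so $\norm f_B$ is the least norm of a coefficient tensor for $f$, symmetric or not.
    Let $\bT$ attain this minimum.
    For (a), tensor $\bT$ with the symmetric coefficient tensor of $g$.

    For (b), let $g\dfn\inner{\bone_{D\setminus E}}{\bw}\sum_{i=0}^N(\inner{\bone_E}{\bw}/B^2)^i$ and $Z\dfn\sum_{i=0}^N(j/B^2)^i$.
    A coefficient tensor for $gf$ is
    \[
        \sum_{i=0}^NB^{-2i}\,\bone_E^{\otimes i}\otimes\bone_{D\setminus E}\otimes\bT.
    \]
    The terms with indices $i<i'$ are orthogonal, because their factors in position $i+1$ are.
    Hence $\norm{gf}_B^2\le B^2(d-j)Z\norm f_B^2$, while $g(\bone_D)=(d-j)Z$.
    So $g/g(\bone_D)$ is a multiplier with constant $B/\sqrt{(d-j)Z}$, which tends to $\sqrt{(B^2-j)/(d-j)}$ as $N\to\infty$.
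\end{proof}

We also need a small circuit that has small norm but is enormous on long vectors.

\begin{lemma} \label{lemma:mask}
    Let $\bU$ be a Haar-random $n\times n$ unitary and let $u_0(\bw)\dfn\sqrt{n!}\,B^{-n}\prod_{i=1}^n(\bU\bw)_i$.
    Then $\norm{u_0}_B=1$.
    For any fixed $\bx$ with $\norm\bx\ge3B$, we have $\abs{u_0(\bx)}\ge e^{n/4}$ with probability $1-O(1/n)$.
\end{lemma}
\begin{proof}
    The first claim follows from Equation~(\ref{equation:norm}) and unitary invariance.
    For the second, the numbers $\abs{(\bU\bx)_i}^2$ are jointly distributed as $\norm\bx^2X_i/(X_1+\dots+X_n)$, where the $X_i$ are independent exponentials of mean $1$.
    Using $n!\ge(n/e)^n$,
    \[
        \frac1n\ln\abs{u_0(\bx)}^2\ge\ln9-1+\frac1n\sum_i\ln X_i-\ln\Big(\frac1n\sum_iX_i\Big).
    \]
    Since $\E\ln X_1>-0.58$ and $\ln9-1.58>0.6$, Chebyshev's inequality for the two averages shows that the right side is at least $1/2$ with probability $1-O(1/n)$.
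\end{proof}

\subsection{Base points} \label{subsection:base-points}

To make a polynomial vanish on an ensemble of $q$ models, we can use one factor for each model.
The same is true over any algebra.

\begin{lemma} \label{lemma:base-points}
    Let $Q$ be an algebra of dimension $q$ and let $\btheta\in Q^p$.
    There are \emph{base points} $\btheta^{(1)},\dots,\btheta^{(q)}\in\C^p$ such that, if $\phi_1,\dots,\phi_q$ are polynomials with $\phi_i(\btheta^{(i)})=0$ for all $i$, then $(\phi_1\cdots\phi_q)(\btheta)=0$.
\end{lemma}
\begin{proof}
    The coordinates of $\btheta$ act on $Q$ by multiplication.
    These operators commute, so they are upper triangular in a common basis.
    Let $\btheta^{(i)}$ be the list of their $i$th diagonal entries.
    Then $\phi_i(\btheta)$ maps the span of the first $i$ basis vectors into the span of the first $i-1$.
    The product therefore annihilates $Q$, and in particular $1\in Q$.
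\end{proof}

\section{Data deletion with fast inference} \label{section:deletion}

We define the problem in Section~\ref{subsection:problem}, give our two schemes in Sections~\ref{subsection:single} and~\ref{subsection:local}, and determine the optimal width in Section~\ref{subsection:tradeoff}.

\subsection{The problem of releasing a model} \label{subsection:problem}

We split prediction into the work done once per deletion set and the work done once per measurement.

\begin{definition} \label{definition:scheme}
    A scheme of \emph{width} $q$ has three phases, which share a random string.
    \begin{enumerate}
        \item \emph{Precomputation} takes $\calA$ and stores a sketch.
        \item \emph{Deletion} takes the sketch and $D\subseteq[n]$.
        It releases an algebra $Q$ of dimension at most $q$, a model $\btheta_D\in Q^p$, and a readout map $\out:Q\to\C$.
        \item \emph{Inference} takes $\phi$ and returns $\nu\dfn\out(\phi(\btheta_D))$.
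    \end{enumerate}
    The scheme is \emph{$(\eps,B,d)$-accurate} if, for all $\calA$ and $\phi$ such that $f=\phi\circ\calA$ is $\alpha$-stable and all $\abs D\le d$, we have $\abs{\nu-f(\bone_D)}\le\eps\,\alpha(B)$ with probability at least $2/3$.
    It is \emph{black-box with overhead $k$} if the sketch is the value of $\calA$ at one input over an algebra of dimension at most $k$, where the algebra and the input depend only on the random string.
\end{definition}

All maps are assumed to be measurable, and the readout may be nonlinear.
Several evaluations count as one evaluation over the product algebra.
For example, the scheme of \cite{Gun26} is $(\eps,4\sqrt d,d)$-accurate and black-box, and its overhead and width are both $\tilde\Theta(1/\eps^2)$.

\subsection{A single model for any number of deletions} \label{subsection:single}

Fix constants $1<\tau<c$ and set
\[
    \gamma\dfn\Big(\frac{\tau+1}{c-\tau}\Big)^{2/3},\qquad
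    \rho\dfn\frac1{(1+\gamma)^2\tau^2},\qquad
    \kappa\dfn\frac1{\ln\tau}\left[\ln\frac1\rho+\frac2{1-\rho}\Big(\gamma+\frac{2\rho}{1-\rho}\Big)\right].
\]
Given an integer $s\ge1$, the number of directions at level $\ell\in[s]$ is
\[
    K_\ell\dfn s+\big\lceil\gamma^2s\,(1+\gamma)^\ell\tau^{2\ell}\big\rceil.
\]
Let $\bz_\ell$ be a vector of $K_\ell$ formal variables, each of \emph{weight} $\ell$.
The weight of a monomial is the sum of the weights of its factors.
Let $S$ be the polynomial ring in all of these variables modulo the monomials of weight greater than $s$, and let $R\dfn\C[t]/(t^{s+1})$.

\begin{algorithm}[H]
\caption{Deletion along a curve} \label{algorithm:single}
    \textbf{Precomputation.} Sample independent Gaussian matrices $\bG_\ell\in\C^{n\times K_\ell}$ for $\ell\in[s]$.
    Store them, along with $\bp\gets\calA(\sum_\ell\bG_\ell\bz_\ell)\in S^p$\;
    \textbf{Deletion.} For each $\ell\in[s]$, compute
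    \[
        \by_\ell\gets\abs D\cdot\bG_\ell^\dagger\bone_D\,/\,\norm{\bG_\ell^\dagger\bone_D}^2,
    \]
    or $\by_\ell\gets\bzero$ if $D$ is empty.
    Obtain $\btheta_D\in R^p$ from $\bp$ by substituting $\bz_\ell\gets(1-t)\,t^\ell\,\by_\ell$\;
    \textbf{Inference.} Evaluate $\phi(\btheta_D)$ over $R$ and return the sum $\nu$ of its coefficients\;
\end{algorithm}

\begin{theorem} \label{theorem:single}
    Fix $1<\tau<c$.
    For every $\eps$ there is an $s=\log_\tau(1/\eps)+O(1)$ such that, in Algorithm~\ref{algorithm:single},
    \begin{itemize}
        \item precomputation is black-box with overhead $O(\eps^{-\kappa})$, takes $\tilde O(\size(\calA)\,\eps^{-\kappa})$ operations, and stores $O((n+p)\,\eps^{-\kappa})$ numbers;
        \item deletion takes $\tilde O((p+\abs D)\,\eps^{-\kappa})$ operations and releases a model of width $s+1$;
        \item inference takes $O(\size(\phi)\,s\log s)$ operations; and
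        \item if $f=\phi\circ\calA$ is $\alpha$-stable and $\abs D\le d$, then $\E\abs{\nu-f(\bone_D)}^2\le\eps^2\,\alpha(c\sqrt d)^2$.
    \end{itemize}
    The hidden constants depend only on $c$ and $\tau$.
\end{theorem}
\begin{proof}
    The prediction is exact when $D$ is empty, so assume that it is not.
    Let $\bx\dfn\bone_D$, let $\Pi$ be the projection onto $\bx^\perp$, and let $\alpha_*\dfn\alpha(c\sqrt d)$.

    \paragraph{The released model.}
    The substitution in the deletion step sends a monomial of weight $i$ to a multiple of $t^i$, so it defines a homomorphism $S\to R$.
    Therefore $\btheta_D=\calA((1-t)\sum_\ell t^\ell\bG_\ell\by_\ell)$.
    By the choice of $\by_\ell$ we have $\inner{\bx}{\bG_\ell\by_\ell}=\norm\bx^2$, so
    \[
        \bG_\ell\by_\ell=\bx+\bu_\ell,\qquad\bu_\ell\dfn\Pi\bG_\ell\by_\ell.
    \]
    Since $(1-t)\sum_{\ell=1}^st^\ell=t$ in $R$, it follows that $\btheta_D=\calA(\bx(t))$ over $R$, where
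    \[
        \bx(t)\dfn t\,\bx+(1-t)\sum_{\ell=1}^st^\ell\bu_\ell.
    \]
    Now define the \emph{untruncated} polynomial $F(t)\dfn f_{\le s}(\bx(t))=\sum_iF_it^i$.
    Because $\bx(0)=\bzero$, we have $\phi(\btheta_D)=F$ in $R$, so $\nu=\Sigma_s[F]$.
    Because $\bx(1)=\bx$, we have $F(1)=f_{\le s}(\bx)$.
    Thus
    \begin{equation} \label{equation:tail}
        f_{\le s}(\bx)-\nu=\sum_{i>s}F_i.
    \end{equation}

    \paragraph{The noise.}
    The matrix $\Pi\bG_\ell$ is independent of $\bG_\ell^\dagger\bx$.
    So conditioned on $\by_1,\dots,\by_s$, the $\bu_\ell$ are independent, and $\bu_\ell$ is distributed as $\norm{\by_\ell}\,\Pi\bg$ for a Gaussian vector $\bg$.
    Fix a complex number $t$ with $\abs t=\tau$.
    Under the same conditioning, $\bx(t)$ is distributed as $t\bx+\sigma\Pi\bg$, where
    \[
        \sigma^2\dfn\abs{1-t}^2\sum_{\ell=1}^s\tau^{2\ell}\norm{\by_\ell}^2.
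    \]
    We have $\norm{\by_\ell}^2=\abs D/\Gamma_\ell$, where $\Gamma_\ell$ is a sum of $K_\ell$ independent exponentials of mean $1$.
    For $1\le m\le s$,
    \[
        \E\Gamma_\ell^{-m}=\frac1{(K_\ell-1)\cdots(K_\ell-m)}\le(K_\ell-s)^{-m}.
    \]
    Let $b\dfn(c-\tau)\sqrt d$.
    Minkowski's inequality and $\sum_{\ell\ge1}(1+\gamma)^{-\ell}=1/\gamma$ give
    \begin{equation} \label{equation:sigma}
        (\E\sigma^{2m})^{1/m}\le(1+\tau)^2d\sum_{\ell=1}^s\frac{\tau^{2\ell}}{K_\ell-s}\le\frac{(1+\tau)^2d}{\gamma^3s}=\frac{b^2}s.
    \end{equation}

    \paragraph{The error.}
    For the same $t$, let $P(\bw)\dfn f_{\le s}(t\bx+\Pi\bw)-f(\bzero)$, a polynomial of degree at most $s$.
    We have $\norm{t\bx}^2+b^2\le(\tau^2+(c-\tau)^2)\,d$ and $\tau^2+(c-\tau)^2<c^2$.
    Lemma~\ref{lemma:recenter} therefore gives $\norm P_b\le C\alpha_*$ for some $C=C(c,\tau)$.
    By (\ref{equation:gaussian}) and (\ref{equation:sigma}),
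    \[
        \E\abs{F(t)-f(\bzero)}^2=\sum_{m=0}^sm!\,\E[\sigma^{2m}]\,\fnorm{P_m}^2\le\sum_{m=0}^s\frac{m!}{s^m}\,b^{2m}\fnorm{P_m}^2\le C^2\alpha_*^2.
    \]
    Averaging over the circle $\abs t=\tau$ yields $\E\sum_{i\ge1}\abs{F_i}^2\tau^{2i}\le C^2\alpha_*^2$.
    By Cauchy--Schwarz,
    \[
        \E\abs[\Big]{\sum_{i>s}F_i}^2\le C^2\alpha_*^2\sum_{i>s}\tau^{-2i}=\frac{C^2\alpha_*^2}{\tau^2-1}\,\tau^{-2s}.
    \]
    Combining this with (\ref{equation:truncation}) and (\ref{equation:tail}), the root-mean-square error is $O(\tau^{-s}\alpha_*)$.
    This is at most $\eps\alpha_*$ for a suitable $s=\log_\tau(1/\eps)+O(1)$.

    \paragraph{The complexity.}
    Let $N$ be the number of ordered pairs of monomials whose weights sum to at most $s$.
    Then $\dim S\le N$, and schoolbook multiplication in $S$ takes $\tilde O(N)$ operations.
    The generating function for pairs of monomials by total weight is $\prod_\ell(1-t^\ell)^{-2K_\ell}$.
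    Evaluating it at $\rho<1$ gives $N\le\rho^{-s}\prod_\ell(1-\rho^\ell)^{-2K_\ell}$.
    Now $-\ln(1-\rho^\ell)\le\rho^\ell/(1-\rho)$, and
    \[
        \sum_{\ell=1}^sK_\ell\,\rho^\ell\le\sum_{\ell\ge1}\Big(2s\rho^\ell+\frac{\gamma^2s}{(1+\gamma)^\ell}\Big)=s\Big(\frac{2\rho}{1-\rho}+\gamma\Big).
    \]
    Hence $N\le\tau^{\kappa s}=O(\eps^{-\kappa})$.
    As $\sum_\ell K_\ell\le N$, this gives the bounds on precomputation and storage.
    Deletion computes the $\by_\ell$ in $O(\abs DN)$ operations, the images of all monomials in $N\,\poly(s)$ operations, and then $\btheta_D$ in $O(pNs)$ operations.
    Inference is a single evaluation over $R$.
\end{proof}

For $\tau\ge2$ we have $\kappa=2+O((\gamma+\tau^{-2})/\ln\tau)$.
So for large $c$, taking $\tau=c^{1/4}$ gives $\kappa=2+O(1/\sqrt c)$.
Taking $\tau=c/2$ gives $\kappa=2+O(1/\log c)$, with a width that is asymptotically within a factor $1+O(1/\log c)$ of $\log_c(1/\eps)$.
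As usual, the median of $O(\log(1/\delta))$ independent copies has error $O(\eps\alpha_*)$ with probability $1-\delta$.

For small $c$ our exponent is well above $2$; at $c=4$ and $\tau=2$ it is about $8.7$.
We do not know whether polylogarithmic width and overhead $\tilde O(1/\eps^2)$ can be achieved together for fixed $c$ and unbounded $d$.
We show next that they can for constant $d$.

\subsection{Polylogarithmic prediction for a constant number of deletions} \label{subsection:local}

In this section the bound $d$ is known during precomputation.
We estimate each $f_r(\bone_D)$ separately, for $r\le s\dfn\lceil\log_4(1/\eps)\rceil$.
Let $L$ be the least positive integer such that
\begin{equation} \label{equation:L}
    4^d(L+1)^d\,2^{-L}\le\eps^2/128.
\end{equation}
Note that $L\ge s$.
For degree $r$ we use $K\dfn\lceil8d^2\,2^{r/d}\rceil$ binary trees of depth $L-r$.

Each example $i$ independently picks a uniform tree, an infinite string of uniform bits, and a uniform phase $\omega_i$ on the unit circle.
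The first $L-r$ bits specify a path down from the root of its tree; the other bits appear only in the analysis.
For a node $v$, let $\bpsi_v\dfn\sum_i\omega_i\be_i$, where the sum is over the examples whose path contains $v$.

\begin{algorithm}[H]
\caption{A local estimate of $f_r(\bone_D)$} \label{algorithm:local}
    \textbf{Precomputation.} Store the paths and phases.
    For each $d'\in[d]$ and each tuple of nodes $(v_1,\dots,v_{d'})$ whose depths sum to at most $L-r$, store $\calA(\sum_az_a\bpsi_{v_a})$, computed over $\C[z_1,\dots,z_{d'}]$ modulo the monomials of degree greater than $r$\;
    \textbf{Deletion.} Write $D=\{i_1,\dots,i_{d'}\}$.
    For each $\bl\in\mathbb Z_{\ge0}^{d'}$ with $\abs\bl\dfn\sum_a\ell_a\le L-r$, let $v_a$ be the node at depth $\ell_a$ on the path of $i_a$.
    Look up this tuple and substitute $z_a\gets t\,\overline{\omega_{i_a}}$.
    This gives $\calA(t\bx_{\bl})$ modulo $t^{r+1}$, where $\bx_{\bl}\dfn\sum_a\overline{\omega_{i_a}}\bpsi_{v_a}$\;
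    \textbf{Inference.} Evaluate $\phi$ on each of these models; the coefficient of $t^r$ is $f_r(\bx_{\bl})$.
    Return
    \[
        \xi_r\gets\sum_{\bl}\lambda_{\bl}\,f_r(\bx_{\bl}),\qquad\lambda_{\bl}\dfn\Sigma_{L-r}\big[(1-t)^{d'}t^{\abs\bl}\big].
    \]
\end{algorithm}

The full scheme also stores $\calA(\bzero)$, which handles $D=\emptyset$.
For each $r\in[s]$ it runs $\lceil4\ln(s/\delta)\rceil$ independent copies of Algorithm~\ref{algorithm:local}, and it lets $\nu_r$ be their median, taken separately in the real and imaginary parts.
It returns $\nu\dfn f(\bzero)+\nu_1+\dots+\nu_s$.

\begin{theorem} \label{theorem:local}
    For every constant $d$ and all $\eps,\delta$, this scheme has the following properties:
    \begin{itemize}
        \item precomputation takes $\tilde O(\size(\calA)\log(1/\delta)/\eps^2)$ operations;
        \item it stores $\tilde O((n+p)\log(1/\delta)/\eps^2)$ numbers;
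        \item deletion and inference together take $\tilde O(\size(\phi)\log(1/\delta))$ operations; and
        \item if $f=\phi\circ\calA$ is $\alpha$-stable and $\abs D\le d$, then $\abs{\nu-f(\bone_D)}\le\eps\,\alpha(4\sqrt d)$ with probability at least $1-\delta$.
    \end{itemize}
    The hidden factors are at most $(d+\log_2(1/\eps))^{O(d)}$.
\end{theorem}
\begin{proof}
    Let $\alpha_*\dfn\alpha(4\sqrt d)$, and consider one copy of Algorithm~\ref{algorithm:local}.
    Except with probability $d^2/(2K)\le1/16$, the elements of $D$ pick distinct trees.
    Condition on all of the choices made by $D$, and assume that this happens.

    \paragraph{The cancellation.}
    Say that $i\notin D$ is \emph{attached to $a$} if it picks the same tree as $i_a$.
    In this case let $\zeta_i\dfn\overline{\omega_{i_a}}\omega_i$, and let $h_i\ge1$ be the first position at which the strings of $i$ and $i_a$ differ.
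    If $i$ is unattached, let $\zeta_i\dfn0$.
    The vector $\bx_{\bl}$ equals $1$ on $D$.
    Its coordinate at $i\notin D$ is $\zeta_i$ if $i$ is attached to some $a$ with $\ell_a<h_i$, and is $0$ otherwise.

    Let $\Pi$ be the projection that zeroes the coordinates in $D$, and write $f_r(\bone_D+\Pi\bw)=\sum_\beta b_\beta\bw^\beta$.
    Thus $b_0=f_r(\bone_D)$.
    Let $m_a(\beta)$ be the least $h_i$ among the $i$ in the support of $\beta$ that are attached to $a$, or $\infty$ if there are none.
    Then
    \[
        \xi_r=\sum_\beta b_\beta\,\zeta^\beta\,C_\beta,\qquad
        C_\beta\dfn\sum_{\bl\,:\,\ell_a<m_a(\beta)\text{ for all }a}\lambda_{\bl}
        =\Sigma_{L-r}\Big[\prod_{a\,:\,m_a(\beta)<\infty}\big(1-t^{m_a(\beta)}\big)\Big].
    \]
    For the last equality we sum a geometric series in each $\ell_a$; the restriction $\abs\bl\le L-r$ can be ignored because $\lambda_{\bl}=0$ when it fails.

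    We have $C_0=1$ and $\abs{C_\beta}\le2^d$.
    If $\beta\ne0$ and $\zeta^\beta\ne0$, then the product is non-empty and so vanishes at $t=1$.
    In that case $C_\beta=0$ unless the degree of the product exceeds $L-r$.

    \paragraph{The variance.}
    Fix $\beta\ne0$ with support of size $u$.
    Its support is entirely attached with probability at most $(d/K)^u\le2^{-ur/d}$.
    Given the attachments, the $h_i$ are independent waiting times for a fair coin to land heads.
    Choosing one $i$ for each $a$ with $m_a(\beta)<\infty$, we see that the degree of the product is at most a sum of at most $d$ such waiting times.
    So the probability that it exceeds $L-r$ is at most the probability of seeing fewer than $d$ heads in $L-r$ tosses, which is at most $(L+1)^d\,2^{r-L}$.

    Given the trees and the strings, the $\zeta^\beta$ are orthogonal.
    Therefore
    \[
        \E\abs{\xi_r-f_r(\bone_D)}^2\le4^d(L+1)^d\,2^{r-L}\sum_{\beta\ne0}\abs{b_\beta}^2\,2^{-ur/d},
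    \]
    where $u=u(\beta)$.
    If $\abs\beta=m\le r$, then the multinomial theorem and the inequality $u/d\le2^{u/d}$ give
    \[
        \frac{m!}{\beta!}\le u^m\le d^m\,2^{ur/d}.
    \]
    By Equation~(\ref{equation:norm}) and Lemma~\ref{lemma:recenter}, the sum over $\beta$ is thus at most
    \[
        \norm{f_r(\bone_D+\Pi\bw)}_{\sqrt d}^2\le(2d)^r\fnorm{f_r}^2\le8^{-r}\alpha_*^2.
    \]
    With (\ref{equation:L}), we conclude that $\E\abs{\xi_r-f_r(\bone_D)}^2\le4^{-r}\eps^2\alpha_*^2/128$.

    \paragraph{The error.}
    Apply Markov's inequality and remove the conditioning.
    Each copy has error at most $2^{-r}\eps\alpha_*/\sqrt8$ with probability at least $7/8$.
    By Hoeffding's inequality, more than half of the copies do so, except with probability $\delta/s$.
    In that event $\abs{\nu_r-f_r(\bone_D)}\le2^{-r}\eps\alpha_*/2$.
    A union bound over $r$ gives $\abs{\nu-f_{\le s}(\bone_D)}\le\eps\alpha_*/2$ with probability at least $1-\delta$.
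    By (\ref{equation:truncation}), truncation adds at most $\eps\alpha_*/3$.

    \paragraph{The complexity.}
    Minimality of $L$ gives $2^L\le256\,(4L)^d/\eps^2$, and hence $L=O(\log(1/\eps)+d\log(2d))$.
    Each copy stores at most
    \[
        d\,(L+1)^dK^d\,2^{L-r}\le d\,(L+1)^d(9d^2)^d\,2^L=\tilde O(1/\eps^2)
    \]
    evaluations of $\calA$, each over an algebra of dimension at most $(s+1)^d$.
    Deletion and inference use at most $(L+1)^d$ of them.
    There are $\tilde O(\log(1/\delta))$ copies in total, and $\size(\phi)\ge p$, so the stated bounds follow.
\end{proof}

\subsection{The tradeoff between storage and width} \label{subsection:tradeoff}

With more storage, we can re-train in advance without each set of $j$ examples, and start the curve closer to $\bone_D$.
The following theorem shows that, to leading order, this is the only way in which storage can reduce the width.

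\begin{theorem} \label{theorem:tradeoff}
    Fix integers $0\le j<d$ and real numbers $B>\sqrt d$ and $\eta\in(0,1)$.
    Let
    \[
        c_j\dfn\sqrt{\frac{B^2-j}{d-j}}.
    \]
    The following hold for all sufficiently small $\eps$.
    \begin{enumerate}
        \item[(a)] For all $n$ and $p$, there is an $(\eps,B,d)$-accurate black-box scheme with width at most $(1+\eta)\log_{c_j}(1/\eps)$ and overhead $n^j\,\poly(1/\eps)$.
        \item[(b)] Let $n\ge\log^3(1/\eps)$ and $p=2n$, and consider any $(\eps,B,d)$-accurate scheme of width at most $(1-\eta)\log_{c_j}(1/\eps)$.
        If it is black-box, then its overhead is $\tilde\Omega(n^{j+1})$.
        If its sketch is instead an arbitrarily computed string of $M$ bits, then $M=\tilde\Omega(p\,n^{j+1})$.
    \end{enumerate}
\end{theorem}

The case $j=0$ shows that the width in Theorem~\ref{theorem:single} approaches the optimum as $\tau\to c$.
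The case $j=d-1$ shows that ordinary models, and even ensembles of $o(\log(1/\eps))$ models, require overhead $\tilde\Omega(n^d)$.
Part (b) concerns schemes that access $\phi$ as in Definition~\ref{definition:scheme}; it is not a time lower bound for algorithms that inspect the circuit of $\phi$.

\begin{proof}[Proof of (a)]
    Choose $1<\tau<c<c_j$ with $\tau^{1+\eta}>c_j$.
    Store $\calA(\bone_D)$ for all $\abs D\le j$.
    For each set $E$ of size $j$, run the precomputation of Algorithm~\ref{algorithm:single} on $\bw\mapsto\calA(\bone_E+\Pi_E\bw)$, where $\Pi_E$ zeroes the coordinates in $E$.
    Given $D$ with $j<\abs D\le d$, let $E$ consist of its first $j$ elements, and delete $D\setminus E$ from the sketch for $E$.

    Let $b\dfn c\sqrt{d-j}$, so that $j+b^2<B^2$.
    By Lemma~\ref{lemma:recenter}, $f(\bone_E+\Pi_E\bw)$ is $\alpha'$-stable for some $\alpha'$ with $\alpha'(b)\le C\alpha(B)$, where $C\ge1$ is a constant.
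    Apply Theorem~\ref{theorem:single} with $d-j$ deletions and error $\eps/(2C)$.
    By Markov's inequality, the prediction is within $\eps\,\alpha(B)$ with probability at least $3/4$.
    The width is $\log_\tau(1/\eps)+O(1)$ and the overhead is $O(n^j\eps^{-\kappa})$.
\end{proof}

\begin{proof}[Proof of (b)]
    Let $q\dfn\lfloor(1-\eta)\log_{c_j}(1/\eps)\rfloor$.
    Fix $\mu>c_j$ with $\mu^{1-\eta}<c_j$, so that $\eps\mu^q\le\eps^{\Omega(1)}$.
    Note that $n\to\infty$ and $q=O(n^{1/3})$ as $\eps\to0$.

    \paragraph{The hard instance.}
    Let $\bv(\bw)$ be the vector of monomials $\prod_{i\in I}w_i$, indexed by the sets $I\subseteq[n]$ of size $j+1$.
    For an $n\times\binom n{j+1}$ matrix $\bH$, define
    \[
        \calA_{\bH}(\bw)\dfn(\bw,\ \bH\bv(\bw)).
    \]
    Let $g_E$ be the polynomials from Lemma~\ref{lemma:multiplier}(b).
    Since $P$ is bounded on bounded sets, there is a constant $a>0$ such that $\abs{g_E(\bx)}\le1/(2q)$ whenever $\norm\bx\le3B$ and $\abs{x_i}<a/q$ for all $i\in D\setminus E$.

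    Call a base point $(\bx,\by)$ of $\btheta_D$ \emph{valid} if $\by=\bH\bv(\bx)$ and $\norm\bx\le3B$.
    Call it a \emph{witness} if it is valid and $\abs{x_i}\ge a/q$ for at least $j+1$ indices $i\in D$.
    We claim that
    \begin{equation} \label{equation:witness}
        \Pr[\btheta_D\text{ has a witness}]\ge1/2\qquad\text{for every $\bH$ and every $D$ of size $d$.}
    \end{equation}

    \paragraph{A random measurement.}
    Fix $\bH$ and $D$.
    Independently of the scheme, sample $u_0$ as in Lemma~\ref{lemma:mask} and a Gaussian vector $\bg\in\C^n$.
    Define
    \[
        u(\bx,\by)\dfn u_0(\bx)+\Lambda\inner{\bg}{\by-\bH\bv(\bx)}.
    \]
    Then $u\circ\calA_{\bH}=u_0$, whatever the value of $\Lambda$.
    Let $\mathcal G$ be the event that $\abs u\ge2q$ at every invalid base point.
    If $\by\ne\bH\bv(\bx)$, then almost surely $\abs{u(\bx,\by)}\to\infty$ as $\Lambda\to\infty$.
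    At the other invalid base points, $\norm\bx>3B$ and $u=u_0(\bx)$.
    By Lemma~\ref{lemma:mask}, all of those satisfy $\abs u\ge e^{n/4}\ge2q$, except with probability $O(q/n)$.
    So we can fix a deterministic $\Lambda$ for which $\Pr[\mathcal G]\ge0.99$.

    Let $\phi_1,\dots,\phi_J$ list the monomials of degree at most $q$ in $u$ and the $\binom dj$ polynomials $g_E(\bx)$.
    Then $J\le(q+1)^{1+\binom dj}=\polylog(1/\eps)$.
    Our measurement is
    \[
        \phi\dfn\sum_{i=1}^J\xi_i\phi_i
    \]
    for an independent Gaussian vector $\bxi$.
    It has a circuit of size $\poly(n)$.

    By Lemma~\ref{lemma:multiplier}, $\norm{\phi_i\circ\calA_{\bH}}_B\le\mu^q$ for each $i$.
    Markov's inequality then shows that $f=\phi\circ\calA_{\bH}$ satisfies $\eps\norm f_B\le100J\eps\mu^q\le1/40$ with probability at least $0.99$.
    The scheme is accurate for every fixed $\phi$, with $\alpha(B)=\norm f_B$.
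    Hence
    \begin{equation} \label{equation:accurate}
        \Pr\big[\abs{\nu-f(\bone_D)}\le1/40\big]\ge2/3-0.01.
    \end{equation}

    \paragraph{Accuracy requires a witness.}
    Condition on everything except $\bxi$, and suppose that $\mathcal G$ holds and that there is no witness.
    We choose one factor that vanishes at each base point $(\bx,\by)$.
    If the point is invalid, we take $1-u/u(\bx,\by)$.
    If it is valid, then some $E\subseteq D$ of size $j$ contains all $i\in D$ with $\abs{x_i}\ge a/q$, and we take $g_E-g_E(\bx)$.
    Expand the product of these factors as $\phi^*=\sum_i\xi^*_i\phi_i$.

    By Lemma~\ref{lemma:base-points}, $\phi^*(\btheta_D)=0$.
    Each factor has one coefficient equal to $1$ and one of modulus at most $1/(2q)$.
    Moreover, $g_E(\bone_D)=1$ and $\abs{u_0(\bone_D)}\le(\sqrt d/B)^n\le1$.
    Therefore
    \[
        \norm{\bxi^*}\le\Big(1+\frac1{2q}\Big)^q\le2
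        \qquad\text{and}\qquad
        \abs{\phi^*(\calA_{\bH}(\bone_D))}\ge\Big(1-\frac1{2q}\Big)^q\ge\frac12.
    \]
    Write $\bxi=\bxi^\perp+\zeta\,\bxi^*/\norm{\bxi^*}$, where $\zeta$ is a standard complex Gaussian independent of $\bxi^\perp$.
    The value $\phi(\btheta_D)$, and hence $\nu$, does not depend on $\zeta$.
    But $f(\bone_D)$ is an affine function of $\zeta$ whose slope has modulus at least $1/4$.
    So given $\bxi^\perp$, an error of at most $1/40$ confines $\zeta$ to a disc of radius $1/10$, which has probability at most $0.01$.
    Comparing with (\ref{equation:accurate}), a witness exists with probability at least $2/3-0.03$.
    This proves (\ref{equation:witness}).

    \paragraph{The witnesses span a large space.}
    By (\ref{equation:witness}), for every $\bH$, with probability at least $1/3$ at least a quarter of the sets $D$ of size $d$ have a witness.
    Suppose that this happens.
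    Let $V$ be the span of the vectors $\bv(\bx)$ over all witnesses, and let $\Pi_V$ be the projection onto $V$.

    A witness for $D$ gives a set $I\subseteq D$ with $\abs{\bv(\bx)_I}\ge(a/q)^{j+1}$.
    Since $\norm{\bv(\bx)}\le\norm\bx^{j+1}\le(3B)^{j+1}$, it follows that $\norm{\Pi_V\be_I}\ge(a/(3Bq))^{j+1}$.
    Each $I$ lies in $\binom{n-j-1}{d-j-1}$ sets $D$, so we obtain $\Omega(n^{j+1})$ distinct sets $I$.
    Thus
    \[
        \dim V=\sum_I\norm{\Pi_V\be_I}^2\ge r_*
    \]
    for a fixed positive integer $r_*=\Omega((n/q^2)^{j+1})$.

    \paragraph{Black-box sketches.}
    Let $\bH$ be Gaussian and fix the random string.
    Precomputation evaluates $\calA_{\bH}$ at a fixed input $\bw$ over an algebra of dimension at most $k$.
    Expanding $\bv(\bw)$ in a basis of this algebra, we see that the sketch depends only on the restriction of $\bH$ to a fixed subspace $V_0$ of dimension at most $k$.
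    Conditioning on this restriction fixes the finitely many base points of all the models $\btheta_D$.
    If $\bv(\bx)\notin V_0$, then $\bH\bv(\bx)$ still has a density, so $(\bx,\by)$ is almost surely invalid.
    Hence $V\subseteq V_0$ almost surely.
    Averaging over the random string, $\dim V\ge r_*$ with probability at least $1/3$, so $k\ge r_*$.

    \paragraph{Arbitrary sketches.}
    Let $\bH$ have uniform $\pm1$ entries, and fix a random string for which $\dim V\ge r_*$ with probability at least $1/3$ over $\bH$.
    Each of the $2^M$ possible sketches determines at most $qn^d$ base points.
    Consider any $r_*$ of them whose vectors $\bv(\bx)$ are linearly independent.
    If they are all valid, then every row of $\bH$ lies in a prescribed affine subspace of codimension $r_*$.
    In such a subspace some $r_*$ coordinates are determined by the rest, so this has probability at most $2^{-nr_*}$.
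    A union bound gives
    \[
        1/3\le2^M\,(qn^d)^{r_*}\,2^{-nr_*}.
    \]
    Therefore $M\ge r_*(n-\log_2(qn^d))-2=\Omega(p\,r_*)$, completing the proof.
\end{proof}

\end{document}
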